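# Minimax Risk and Latent Information Priors for Repeated Quantum Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the asymptotic minimax risk, under relative entropy loss, of estimating a quantum state by repeating one measurement $n$ times. For every informationally complete measurement in every finite dimension, $\sqrt n$ times the risk converges to a constant given by a Gaussian problem on the cone of positive matrices. For one qubit, the measurements that are minimax for a single copy cease to be equivalent. The symmetric informationally complete measurement has the largest asymptotic risk among them, $\kappa/\sqrt n$, where $\kappa$ is a universal constant. The uniform measurement has risk $\kappa/\sqrt{n\log n}$. This is optimal among all non-adaptive product measurements, and no other repeated measurement attains it. The qubit latent information priors, after rescaling of the smaller eigenvalue, converge to a universal discrete distribution.

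**Keywords:** conditional Holevo mutual information; latent information prior; minimax risk; non-adaptive tomography; SIC-POVM

---

## 1. Introduction

In quantum state tomography, one measurement is usually applied to many copies of an unknown state, and a density operator is then reported for a further copy. Under relative entropy loss, the best report for a given prior is the posterior mean [1]. Its Bayes risk is a conditional Holevo mutual information. Koyama, Matsuda and Komaki [2], extending the classical theory of Komaki [3], called a maximizer of this quantity a latent information prior and showed that such priors yield minimax estimators.

They also solved the problem for a single copy of a qubit. Every positive operator-valued measure (POVM) whose directions form a spherical 2-design is minimax; see also [4]. Their two examples are the symmetric informationally complete POVM (SIC-POVM) and the uniform POVM. All these POVMs have the same risk, and every 2-design on the pure states is a latent information prior for each of them. We ask what becomes of these ties, among POVMs and among priors, when the measurement is repeated.

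The closest earlier work is by Ferrie and Blume-Kohout [5]. The minimax risk for a classical bit is asymptotically $1/(2n)$ [6], but they observed that a nearly pure qubit behaves like a noisy coin. Using two-point priors, they obtained the lower bound $(8en)^{-1/2}$ for Pauli measurements and $(2e)^{-3/2}(n\log n)^{-1/2}$ for the uniform POVM. They found discrete least favorable priors numerically, and they argued informally that the uniform POVM is the best non-adaptive choice. Symmetry alone does not prove this, because the rotation average of a repeated POVM is in general not a product measurement.

Haah et al. [7] proved a lower bound for infidelity that contains the same logarithm. Taherpour et al. [8] showed that the uniform POVM is uniquely optimal for a Fisher information criterion when the length of the Bloch vector is known, which removes the parameter that dominates our problem. Collective measurements attain the faster rate $n^{-1}\log n$ [9]. For non-adaptive measurements, we know of no earlier sharp constant for the minimax relative entropy risk, and of no upper bound that matches the logarithm in [5].

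In this paper, we find the limit of $\sqrt n$ times the minimax risk in every dimension. For one qubit, the answer involves a single constant $\kappa$. It is the minimax risk of estimating $t\ge0$ from one observation of $N(t,1)$ under the loss $t\log(t/a)-t+a$. Three members of the class in [2] behave as follows.

| POVM | Minimax risk for $n=1$ | Minimax risk as $n\to\infty$ |
|---|---|---|
| SIC | $\log3-\frac23\log2$ | $\kappa/\sqrt n$ |
| Pauli (six outcomes) | $\log3-\frac23\log2$ | $\kappa/\sqrt{2n}$ |
| Uniform | $\log3-\frac23\log2$ | $\kappa/\sqrt{n\log n}$ |

We prove that the first and last rows are the two extremes of the class. We also find the best risk attainable with $N$ outcomes as $N\to\infty$, and the limit of the latent information priors. The logarithmic gain occurs only for a qubit. For a qutrit, the uniform POVM is again the unique asymptotically best repeated measurement, with risk $\kappa/\sqrt{3n}$.

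The proofs use sample splitting and local asymptotic normality [10]. The main difficulty is that the hardest states lie at the boundary, where the loss is singular and the Fisher information can diverge.

## 2. Preliminaries

### 2.1. Loss Function

We write $\|\cdot\|$ for the Hilbert–Schmidt norm, $A+b$ for $A+bI$, and $A_K$ for the compression of $A$ to a subspace $K\subset\mathbb C^d$. Hermitian operators on $K$ are extended by zero to $\mathbb C^d$.

For positive semidefinite $T,A$, with eigenvalues $t_i,a_j$ and eigenvectors $e_i,f_j$, put

$$L(T,A)=\operatorname{Tr}\{T(\log T-\log A)-T+A\}=\sum_{i,j}|\langle e_i,f_j\rangle|^2\,\ell(t_i,a_j),\tag{1}$$

where $\ell(t,a)=t\log(t/a)-t+a$. On states, $L$ is the relative entropy. It is nonnegative, lower semicontinuous, homogeneous of degree one and jointly convex, hence subadditive. It does not increase under compression [11]. Since $\ell(t,a)\le(t-a)^2/a$ and $\ell(t,a+b)\le\ell(t,a)+b$, for $b>0$ we have

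$$L(T,A)\le\|T-A\|^2/b\quad\text{if }A\ge b,\qquad L(T,A+b)\le L(T,A)+db.\tag{2}$$

### 2.2. Repeated Measurements

Let $\Omega$ be the set of rank-one projections on $\mathbb C^d$. We identify a POVM with a probability measure $\mu$ on $\Omega$ such that $d\int\omega\,\mathrm d\mu=I$. Any other measurement is a coarse-graining of one of these. The *uniform POVM* $\lambda$ is the unitarily invariant measure. In the state $\sigma$, the outcome has distribution

$$P_\sigma(\mathrm d\omega)=d\operatorname{Tr}(\sigma\omega)\,\mu(\mathrm d\omega).$$

We assume informational completeness: for some $c_0>0$, we have $\int(\operatorname{Tr}H\omega)^2\mathrm d\mu\ge c_0\|H\|^2$ for all traceless Hermitian $H$.

The risk of a predictive density operator $\rho$ and the minimax risk are

$$R(\sigma,\rho)=E_\sigma L(\sigma,\rho(\omega_1,\dots,\omega_n)),\qquad R_n(\mu)=\inf_\rho\sup_\sigma R(\sigma,\rho).$$

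A *latent information prior* maximizes the Bayes risk $I_n(\pi)=\inf_\rho\int R(\sigma,\rho)\,\mathrm d\pi(\sigma)$.

For Hermitian $M$ and traceless Hermitian $H$, define

$$C_\sigma(M)=\inf\Big\{\operatorname{Var}_\sigma f:\ f\text{ bounded},\ d\!\int f(\omega)\,\omega\,\mathrm d\mu=M\Big\},\qquad J_\sigma(H)=d\!\int\frac{(\operatorname{Tr}H\omega)^2}{\operatorname{Tr}\sigma\omega}\,\mathrm d\mu,$$

with $0/0=0$. Thus $C_\sigma(M)$ is the infimum of the variances of unbiased estimators of $\operatorname{Tr}M\sigma$, and $J_\sigma$ is the Fisher information. As the squared quotient of a Hilbert seminorm, $C_\sigma$ is a quadratic form. As an infimum of continuous functions, it is upper semicontinuous in $\sigma$. We denote its restriction to operators on $K$ by $C_{\sigma,K}$.

For $\sigma>0$, regard $J_\sigma$ as an operator on traceless Hermitian matrices and put

$$F_\sigma(\omega)=\sigma+\frac{J_\sigma^{-1}(\omega-I/d)}{\operatorname{Tr}\sigma\omega}.\tag{3}$$

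Direct substitution gives $E_{\sigma'}F_\sigma=\sigma'$ for every state $\sigma'$. The covariance of $F_\sigma$ at $\sigma$ is $J_\sigma^{-1}$, so it equals $C_\sigma$ by the Cramér–Rao inequality. The operators $J_\sigma^{-1}$ and the function $F_{I/d}$ are bounded in terms of $d$ and $c_0$. In particular, $C_\sigma(M)=O(\|M\|^2)$ uniformly over all states.

### 2.3. A Gaussian Problem

Let $C$ be a nonnegative quadratic form on the Hermitian operators on $K$. Consider estimating $T\ge0$ under the loss $L$ from

$$X=T+Z,$$

where $Z$ is centered Gaussian and $\operatorname{Var}\operatorname{Tr}MZ=C(M)$. Let $\mathcal L$ be the linear subspace that supports $Z$, and $C^{-1}$ the inverse form on $\mathcal L$. We write $C+b$ for the form $C(M)+b\|M\|^2$.

Let $B(\Pi,C)$ be the Bayes risk of a prior $\Pi$, and define

$$V(C)=\sup\{B(\Pi,C):\Pi\text{ compactly supported}\}.$$

If $\dim K=1$, then $C$ is a number, and scaling gives $V(C)=\kappa\sqrt C$ with $\kappa=V(1)$.

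**Proposition 1.** *We have $0.31<\kappa<0.81$.*

**Proof.** Let $a$ and $v$ be the posterior mean and variance. By Jensen's inequality, the posterior loss is at most $a\log(1+v/a^2)\le0.805\sqrt v$. Since $Ev\le1$, the upper bound follows.

The prior with equal masses at $0$ and $2c$ has Bayes risk $c\,Eh(p)$, where $p$ is the posterior probability of $2c$ and $h$ is the binary entropy. Since $h(p)\ge4p(1-p)\log2$, this is at least

$$ce^{-c^2/2}(\log2)\,E\operatorname{sech}(cZ)\ge ce^{-c^2/2}(1+c^2)^{-1/2}\log2.$$

Take $c=0.8$. □

## 3. Minimax Risk of a Repeated Measurement

In this section, we reduce the quantum problem to the Gaussian problem. The reduction rests on four lemmas, which are proved in Appendix A. Lemma 1 collects the properties of $V$. Lemma 2 supplies the perturbations of a singular state that are hardest to detect.

**Lemma 1.**

(1) *$V$ is finite and nondecreasing, and $V(a^2C)=aV(C)$ for $a>0$.*

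(2) *In the definition of $V(C)$, it suffices to use finitely supported priors on positive definite matrices lying in one translate of $\mathcal L$.*

(3) *If $C$ is positive definite, some estimator has risk at most $V(C)$ for every $T\ge0$.*

(4) *$V(C+b)\to V(C)$ as $b\downarrow0$.*

**Lemma 2.** *Let $K\subset\ker\sigma$ and $C=C_{\sigma,K}$. There is a linear map $D\mapsto H(D)$ from $\mathcal L$ to the traceless Hermitian matrices such that $H(D)_K=D$ and $J_\sigma(H(D))\le C^{-1}(D)$.*

Lemma 3 gives lower bounds. It allows a different POVM on each copy, chosen in advance and not necessarily informationally complete.

**Lemma 3.** *Let $\Pi$ be a finitely supported prior on $T_0+\mathcal L$, and let $\tau_n>0$. Let $T\mapsto\sigma_n(T)$ be affine maps from $T_0+\mathcal L$ to Hermitian matrices of trace one. Assume that $\sigma_n(T_0)>0$, that $\sigma_n(T)\ge0$ on the support of $\Pi$, and that $\sigma_n(T)_{K_n}=\tau_nT$ for subspaces $K_n$ identified with $K$. Put*

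$$g_T(\omega)=\frac{\operatorname{Tr}\sigma_n(T)\omega}{\operatorname{Tr}\sigma_n(T_0)\omega}-1,$$

*and let $E_0$ be the expectation for the state $\sigma_n(T_0)$ and the average of the $n$ POVMs. Suppose that, for all $T\in T_0+\mathcal L$ and $\zeta>0$,*

$$\limsup_n nE_0g_T^2\le C^{-1}(T-T_0),\qquad nE_0[g_T^2;|g_T|>\zeta]\to0.\tag{4}$$

*Then the image of $\Pi$ under $\sigma_n$ has Bayes risk at least $(B(\Pi,C)-o(1))\tau_n$.*

Lemma 4 turns Gaussian estimators into predictive density operators. Fix $0<\gamma<1/2$ and a sequence $\delta=\delta_n\to0$ with $\delta\ge n^{\gamma-1/2}$. Put

$$m=n-\lceil n/\log n\rceil,\qquad\eta=n^{-1/2}\log^2n,\qquad b=n^{-\gamma/6}.$$

For a state $\alpha$, let $\alpha^\delta=(1-d\delta)\alpha+\delta I$. Let $K(\alpha)$ be the span of the eigenvectors of $\alpha$ with eigenvalues at most $\delta$.

**Lemma 4.** *The POVM may depend on $n$, provided that $c_0$ does not. For each state $\alpha$, choose a form*

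$$C'_\alpha\ge(1-d\delta)^{-1}C_{\alpha^\delta,K(\alpha)}+b^2\tag{5}$$

*and an estimator for the Gaussian problem with covariance $C'_\alpha$. Let $r_\alpha$ be its risk function, with $r_\alpha=0$ if $K(\alpha)=\{0\}$. Then there is a predictive density operator $\rho$ such that, uniformly in $\sigma$,*

$$\sqrt m\,R(\sigma,\rho)\le\sup_{\|\alpha-\sigma\|\le\eta}r_\alpha\big(\sqrt m\,\sigma_{K(\alpha)}\big)+O(b).$$

These lemmas give the general limit theorem.

**Theorem 1.** *For every informationally complete POVM $\mu$ on $\mathbb C^d$,*

$$\lim_{n\to\infty}\sqrt n\,R_n(\mu)=c(\mu):=\sup\{V(C_{\sigma,K}):\ \sigma\text{ a state},\ \{0\}\ne K\subset\ker\sigma\}.$$

**Proof.** For the lower bound, fix $(\sigma,K)$. Take $\Pi$ as in Lemma 1(2), a point $T_0$ of its support, and $H$ as in Lemma 2. Let $S=T_0\oplus aI_{K^\perp}$. For a large constant $a$, the matrix $S+H(T-T_0)$ is positive for each $T$ in the support, because its compression to $K$ is $T>0$. With $\tau_n=n^{-1/2}$, put

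$$\sigma_n(T)=(1-\tau_n\operatorname{Tr}S)\,\sigma+\tau_n\{S+H(T-T_0)\}.$$

Since $\sigma_n(T_0)\ge(1-o(1))\sigma$, we have $nE_0g_T^2\le(1+o(1))J_\sigma(H(T-T_0))$. The second condition in (4) follows by dominated convergence. Lemmas 2 and 3 give $\liminf\sqrt nR_n(\mu)\ge B(\Pi,C_{\sigma,K})$. Now take the supremum over $\Pi$, $\sigma$ and $K$.

For the upper bound, apply Lemma 4 with equality in (5) and with the estimators of Lemma 1(3). There are states $\alpha_n$ such that $\sqrt nR_n(\mu)\le V(C'_{\alpha_n})+o(1)$.

Every subsequence has a further subsequence along which $\alpha_n\to\sigma$ and $K(\alpha_n)\to K\subset\ker\sigma$. Identify $K(\alpha_n)$ with $K$ by unitaries tending to $I$. The forms $C'_{\alpha_n}$ are bounded, so we may also assume that they converge. By upper semicontinuity, their limit is at most $C_{\sigma,K}$. Parts (1) and (4) of Lemma 1 give $\limsup V(C'_{\alpha_n})\le V(C_{\sigma,K})\le c(\mu)$. □

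For $d\ge3$, this limit never vanishes. For $d=3$, it can be minimized exactly.

**Theorem 2.** *If $d\ge3$, then $c(\mu)\ge\kappa\sqrt{(d-2)/d}$, with strict inequality for $\mu\ne\lambda$. If $d=3$, then $c(\lambda)=\kappa/\sqrt3$.*

**Proof.** For $u\in\Omega$, put $\bar\sigma=(I-u)/(d-1)$, $\bar H=u-\bar\sigma$ and $w=\operatorname{Tr}u\omega$. Since $\int w\,\mathrm d\mu=1/d$,

$$J_{\bar\sigma}(\bar H)=\frac d{d-1}\int\frac{(dw-1)^2}{1-w}\,\mathrm d\mu=d(d-1)U(u)-d^2,\qquad U(u)=\int\frac{\mathrm d\mu}{1-w}.$$

If $u$ has distribution $\lambda$, then $w$ has density $(d-1)(1-w)^{d-2}$ for each $\omega$. Hence $U$ has mean $(d-1)/(d-2)$, and $J_{\bar\sigma}(\bar H)$ has mean $d/(d-2)$. The Cauchy–Schwarz inequality gives $C_{\bar\sigma}(u)\ge1/J_{\bar\sigma}(\bar H)$. This proves the lower bound, which is strict unless $U$ is constant almost everywhere.

Suppose that $U$ is constant almost everywhere. The kernel $w^j$ acts on the degree-$l$ harmonics of $\Omega$ as a nonnegative scalar, which is positive for $j\ge l$. Therefore $(1-w)^{-1}=\sum_jw^j$ acts as a positive scalar in every degree. Integrating $U$ against a harmonic $f$ of positive degree gives $\int f\,\mathrm d\mu=0$. Thus $\mu=\lambda$.

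Now let $d=3$, $\mu=\lambda$ and $K\subset\ker\sigma$. Suppose first that $K$ is the range of $u\in\Omega$ and that $C_{\sigma,K}>0$. Take $H=H(1)$ from Lemma 2. Averaging $(\sigma,H)$ over the stabilizer of $u$ gives $(\bar\sigma,\bar H)$. By joint convexity of $J$,

$$1/C_{\sigma,K}\ge J_\sigma(H)\ge J_{\bar\sigma}(\bar H)=3.$$

Suppose next that $\dim K=2$. Then $\sigma$ is pure, and $y=\operatorname{Tr}\sigma\omega$ has density $2(1-y)$ under $\lambda$. If $H_K\ne0$, the conditional mean of $(\operatorname{Tr}H\omega)^2$ given $y$ has a positive limit as $y\to0$, so $J_\sigma(H)=\infty$. Lemma 2 then forces $C_{\sigma,K}=0$. The two cases together give $c(\lambda)\le\kappa/\sqrt3$. □

## 4. One Qubit System

Let $d=2$, and write $\sigma_\theta$ for the state with Bloch vector $\theta$. A POVM is now a probability measure $\mu$ on the unit sphere with mean zero. The outcome has density $1+\theta\cdot\omega$ with respect to $\mu$. Let $\mathcal E^*$ be the class of POVMs with $\int\omega\omega^\top\mathrm d\mu=I_3/3$. This is the class shown in [2] to be minimax for one copy.

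For a unit vector $u$, put $s(u)^2=C_{\sigma_u}(\sigma_{-u})$ and $z=u\cdot\omega$. Theorem 1 and the Cauchy–Schwarz inequality give

$$c(\mu)=\kappa\max_us(u),\qquad s(u)^2\ge\Big(\int\frac{4z^2}{1+z}\,\mathrm d\mu\Big)^{-1}.\tag{6}$$

In particular, $c(\mu)>0$ if $\mu$ has finitely many outcomes. We first identify the worst members of $\mathcal E^*$.

**Theorem 3.** *Let $\mu\in\mathcal E^*$. Then $s(u)\le1$, with equality if and only if $\mu(\{u\})=1/4$. Hence $c(\mu)\le\kappa$, and the SIC-POVM attains this bound. For the Pauli POVM, $c(\mu)=\kappa/\sqrt2$.*

**Proof.** The function $(1-3z)/2$ is unbiased for $(1-\theta\cdot u)/2$. Its variance at $\theta=u$ gives

$$s(u)^2\le\frac12+\frac94\int z^3\,\mathrm d\mu=1-\frac94\int(1-z)\Big(z+\frac13\Big)^2\mathrm d\mu\le1.\tag{7}$$

If $s(u)=1$, then $z\in\{1,-1/3\}$ almost surely, and $\int z\,\mathrm d\mu=0$ gives $\mu(\{u\})=1/4$.

Conversely, such an atom accounts for all of $\int(z+1/3)^2\mathrm d\mu=4/9$. The remaining mass lies on $z=-1/3$, and (6) gives $s(u)\ge1$.

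For the Pauli POVM, (7) gives $s(u)^2\le1/2$. At $u=(1,1,1)/\sqrt3$, (6) gives the reverse inequality. □

Next, we consider the best POVMs. Define the *uniform weight* of $\mu$ by

$$a(\mu)=\max\{a\ge0:\mu\ge a\lambda\}.$$

It is the essential infimum of the density of the absolutely continuous part of $\mu$, and it equals one only for $\mu=\lambda$.

Let $R_{n,N}$ be the infimum of the minimax risk over product measurements $\mu_1\otimes\dots\otimes\mu_n$ whose supports together contain at most $N$ points. The case $N=\infty$ imposes no restriction on the supports.

**Theorem 4.**

(1) *For every qubit POVM $\mu$,*

$$\lim_{n\to\infty}\sqrt{n\log n}\;R_n(\mu)=\frac{\kappa}{\sqrt{a(\mu)}},$$

*where the right side is infinite if $a(\mu)=0$.*

(2) *If $N=N_n\to\infty$ or $N=\infty$, then*

$$R_{n,N}=\frac{\kappa+o(1)}{\sqrt{n\log\min(n,N^2)}}.$$

*This is attained by repeating one POVM in $\mathcal E^*$.*

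**Proof.** *Upper bounds.* In Lemma 4, if $K(\alpha)\neq\{0\}$, then $\alpha^\delta$ has Bloch vector $\theta=(1-2\varepsilon)v$, where $|v|=1$ and $\delta\le\varepsilon\le2\delta$. In Bloch coordinates,

$$C_{\alpha^\delta,K(\alpha)}=\tfrac14v^\top G_\mu^{-1}v,\qquad G_\mu=\int\frac{\omega\omega^\top}{1+\theta\cdot\omega}\,\mathrm d\mu.$$

By symmetry, $v$ is an eigenvector of $G_\lambda$, with eigenvalue

$$\frac12\int_{-1}^1\frac{z^2\,\mathrm dz}{1+(1-2\varepsilon)z}=\frac12\log\frac1\varepsilon+O(1).$$

Suppose that $G_\mu\ge(a-o(1))G_\lambda$ uniformly in these $\theta$, for some $a>0$. Lemmas 4 and 1(3) then give

$$R_n(\mu)\le\frac{\kappa+o(1)}{\sqrt{2an\log(1/\delta)}}.\tag{8}$$

For (1), use $a=a(\mu)$ and $\delta=n^{\gamma-1/2}$, and let $\gamma\downarrow0$. This also covers $N=\infty$ in (2).

For finite $N$, map $\lambda$ to the nearest points of a net of size at most $N/48$ and mesh $O(N^{-1/2})$. Average the result over the 48 signed permutations of the coordinates. This gives $\mu\in\mathcal E^*$ with at most $N$ outcomes, together with a coupling of $\omega\sim\lambda$ and $\omega'\sim\mu$ in which $|\omega-\omega'|=O(N^{-1/2})$.

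Take $\delta=\max(n^{\gamma-1/2},N^{-1}\log N)$. The square root of

$$p(\omega)=1+\theta\cdot\omega=2\varepsilon+\tfrac12(1-2\varepsilon)|\omega+v|^2$$

is 1-Lipschitz and at least $\sqrt\delta$. Hence $p(\omega')/p(\omega)\to1$ uniformly. Replacing $\omega\omega^\top$ by $\omega'\omega'^\top$ in $G_\lambda$ changes it by $O(N^{-1/2})\int p^{-1}\mathrm d\lambda=O(N^{-1/2}\log N)$. Since $G_\lambda\ge I_3/6$, we obtain $G_\mu\ge(1-o(1))G_\lambda$. Apply (8) and let $\gamma\downarrow0$.

*Lower bounds.* Let $\bar\mu$ be the average POVM, $\Pi$ a finitely supported prior on $(0,\infty)$, and $t_0$ a point of its support. We apply Lemma 3 with $C=1$ to the states with Bloch vectors $(1-2\tau_nt)u$. Put $\varepsilon=\tau_nt_0$, $w=(1+z)/2$ and

$$U_j(u)=\int\{\varepsilon+(1-2\varepsilon)w\}^{-j}\,\mathrm d\bar\mu.$$

Then $E_0|g_t|^j\le2\tau_n^j|t-t_0|^jU_{j-1}(u)$ for $j=2,3$. The minimax risk is therefore at least $(\kappa-o(1))\tau_n$, provided that for each $t_0$ we can choose $u=u_n$ with

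$$2n\tau_n^2U_1(u)\le1+o(1),\qquad n\tau_n^3U_2(u)\to0.\tag{9}$$

For (1), let $a'>a(\mu)$. The cap $\{w\le x\}$ has $\lambda$-measure $x$. By the differentiation theorem for measures, there is a $u$ such that $\mu\{w\le x\}\le a'x$ for all small $x$. Integration by parts gives

$$U_1(u)\le(a'+o(1))\log(1/\varepsilon),\qquad U_2(u)=O(1/\varepsilon).$$

Thus (9) holds with $\tau_n=(a'n\log n)^{-1/2}$. Let $a'\downarrow a(\mu)$.

For (2), put $\Lambda=\log\min(n,N^2)$, $\tau_n=(n\Lambda)^{-1/2}$ and $\zeta=\Lambda^{-1/2}$. If $u$ has distribution $\lambda$, then $w$ is uniform on $[0,1]$ for each $\omega$. Discard the $u$ for which $U_2(u)>2/(\varepsilon\zeta)$. By Markov's inequality, they have measure at most $\zeta$. If $N<\infty$, also discard those for which $w<\zeta/N$ at some support point. These too have measure at most $\zeta$.

The integral of $U_1$ over the remaining set is at most

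$$\int_{\zeta/N}^1\frac{\mathrm dw}{\varepsilon+(1-2\varepsilon)w}=(1+o(1))\frac\Lambda2.$$

So some remaining $u$ satisfies the first condition in (9). It also satisfies $n\tau_n^3U_2(u)\le2/(t_0\Lambda\zeta)\to0$. □

Thus the uniform POVM is the only fixed POVM that is asymptotically minimax among product measurements. To match it with finitely many outcomes, $n^{1/2-o(1)}$ directions are necessary and sufficient.

Finally, we describe the latent information priors. Let $\varepsilon(\sigma)$ be the smaller eigenvalue of $\sigma$. The proof of discreteness below follows the analyticity argument familiar from Smith [12].

**Theorem 5.**

(1) *In the scalar Gaussian problem with $C=1$, exactly one prior $\Pi^*$ on $[0,\infty)$ has Bayes risk $\kappa$. Its support is an infinite sequence $0=t_0<t_1<\cdots$ tending to infinity.*

(2) *Suppose that $c(\mu)>0$ or $a(\mu)>0$, and let $\pi_n$ be latent information priors for $n$ repetitions of $\mu$. Under $\pi_n$, the distribution of $\kappa\,\varepsilon(\sigma)/R_n(\mu)$ converges weakly to $\Pi^*$.*

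(3) *If $c(\mu)>0$, every weak limit point of $\pi_n$ is concentrated on the pure states $\sigma_u$ that maximize $s(u)$.*

The proof is given in Appendix A. Part (2) covers the uniform POVM and every informationally complete POVM with finitely many outcomes. For all of them, the prior asymptotically forms concentric shells just inside the Bloch sphere, with the same weights and relative depths.

For the SIC-POVM, part (3) and Theorem 3 show that the prior concentrates near the four states of the POVM itself. For one copy, every inscribed regular tetrahedron carries a latent information prior [2]. Under repetition, only the tetrahedron aligned with the measurement remains.

We have not found a closed form for $\kappa$ or $\Pi^*$. For $d\ge4$, Theorem 1 gives the asymptotic risk of each POVM, but we have not proved that the uniform POVM minimizes it.

## Appendix A. Proofs

For a compactly supported finite measure $\nu$ on positive semidefinite matrices, with normalized mean $\bar T$, put

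$$\chi(\nu)=\int L(T,\bar T)\,\mathrm d\nu=\int\operatorname{Tr}(T\log T-\bar T\log\bar T)\,\mathrm d\nu.$$

This functional is nonnegative, and it is weakly continuous on measures supported in a fixed compact set. A Bayes risk is the integral, over the observation, of $\chi$ applied to the prior multiplied by the likelihood.

**Proof of Lemma 1.** (1) The positive part $X_+$ satisfies $\|X_+-T\|\le\|X-T\|$. By (2) of Section 2.1, the estimator $X_++1$ has bounded risk. Adding independent noise cannot reduce a Bayes risk. The scaling follows from the homogeneity of $L$.

(2) The component of $T$ orthogonal to $\mathcal L$ is observed exactly. Thus $B(\Pi,C)$ is an average of Bayes risks of priors on single translates of $\mathcal L$. Approximate such a prior weakly by finitely supported priors in the same translate, shifted by positive multiples of $I$ that tend to zero. By the continuity of $\chi$ and Fatou's lemma, the lower limit of their Bayes risks is at least the original Bayes risk.

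(3) Choose a dense sequence $T_1=0,T_2,\dots$ in the cone. The minimax theorem for finite parameter sets gives estimators $A_j$ with risk at most $V(C)+1/j$ at $T_1,\dots,T_j$. The risk at zero is $E\operatorname{Tr}A_j(Z)$, so the $A_j$ are bounded in $L^1$.

By Komlós's theorem [13], an $L^1$-bounded sequence has a subsequence whose arithmetic means converge almost everywhere. Let $A$ be this limit, which does not depend on any finite number of terms. By convexity and Fatou's lemma, $A$ has risk at most $V(C)$ at every $T_j$. Its risk is lower semicontinuous in $T$, again by Fatou's lemma, so the bound holds everywhere.

(4) We first show that, for $\|T-T'\|\le\beta$ and $0<\zeta\le1$,

$$L(T,A+\beta)\le(1+\zeta)L(T',A)+4d\beta/\zeta.\tag{A1}$$

With $x=a/(t+\beta)$, we have

$$\ell(t,a)-\ell(t+\beta,a)\le\beta(1+\log x),\qquad\ell(t+\beta,a)\ge\beta(x-1-\log x).$$

Also, $\log x\le\zeta(x-1-\log x)+1/(2\zeta)$. Equation (1) therefore gives

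$$L(T,A+\beta)\le(1+\zeta)L(T+\beta,A+\beta)+2d\beta/\zeta.$$

Subadditivity and Equation (2) give

$$L(T+\beta,A+\beta)\le L(T',A)+L(T-T'+\beta,\beta I)\le L(T',A)+\beta.$$

This proves (A1).

Now consider the covariance $C+b^4$ and any compactly supported prior. The bounds below are uniform in the prior. Write $X=T+Z_1+W$, with independent noises $Z_1\in\mathcal L$ and $W\in\mathcal L^\perp$. The covariance of $Z_1$ is at most $(1+O(b^4))C$, and each coordinate of $W$ has variance $b^4$.

Let $G=\{\|W\|\le b\}$ and $T'=T+W+b$. Conditionally on $G$, the matrix $T'$ is positive semidefinite, bounded and independent of $Z_1$, and $X+b=T'+Z_1$. Hence $A(X)=E[T'\mid X,G]$, extended by zero where it is undefined, satisfies

$$E[L(T',A)\mid G]\le(1+O(b^4))V(C).$$

Conditionally on $G$, all moments of $A-X=bI-E[Z_1\mid X,G]$ are bounded. The event $G'=G\cap\{\|A-X\|\le1/b\}$ therefore has probability $1-O(b^p)$ for every $p$.

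Put $\tilde A=A$ if $\|A-X\|\le1/b$, and $\tilde A=X_+$ otherwise. Use the estimator $\tilde A+\beta$, with $\beta=(1+\sqrt d)b$. By Equation (2), its loss is always $O(b^{-3})(1+\|X-T\|^2)$. By the Cauchy–Schwarz inequality, the complement of $G'$ contributes $O(b)$ to the risk. On $G'$, apply (A1) with $\zeta=\sqrt b$. This gives $V(C+b^4)\le V(C)+O(\sqrt b)$. □

**Proof of Lemma 2.** For bounded $f$, put $M_f=d\int f\omega\,\mathrm d\mu$. By informational completeness, $f\mapsto M_f$ maps onto the Hermitian matrices. Let $\mathcal F$ consist of the $f$ for which $M_f=M+aI$, with $M$ an operator on $K$ and $a$ real. This decomposition is unique because $K\ne\mathbb C^d$. For $f\in\mathcal F$ and $D\in\mathcal L$,

$$(\operatorname{Tr}MD)^2\le C^{-1}(D)\,C(M)\le C^{-1}(D)\,E_\sigma f^2.$$

The Riesz representation theorem gives $g\in L^2(P_\sigma)$, linear in $D$, such that $E_\sigma g^2\le C^{-1}(D)$ and $E_\sigma fg=\operatorname{Tr}MD$ on $\mathcal F$.

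In particular, $E_\sigma fg=0$ whenever $M_f=0$. Hence there is a unique Hermitian $H$ with $E_\sigma fg=\operatorname{Tr}M_fH$ for all bounded $f$. Taking $f=1$ gives $\operatorname{Tr}H=0$, and taking general $f\in\mathcal F$ gives $H_K=D$. Finally, $gP_\sigma=d\operatorname{Tr}(H\omega)\mu$ as signed measures, so $J_\sigma(H)=E_\sigma g^2$. □

**Proof of Lemma 3.** Passing to a subsequence, assume that the quadratic forms $nE_0g_T^2$ in $T-T_0$ converge to a form $\Gamma\le C^{-1}$. Under $T_0$, the variables $g_T(\omega_i)$ are independent and centered. Condition (4) implies that, in probability,

$$\max_i|g_T(\omega_i)|\to0,\qquad\sum_ig_T(\omega_i)^2\to\Gamma(T-T_0).$$

Expand $\sum_i\log(1+g_T(\omega_i))$ to second order and apply the Lindeberg central limit theorem. The likelihood ratios converge jointly to those of a Gaussian shift with information $\Gamma$.

Adjoin an independent Gaussian shift observation with information $C^{-1}-\Gamma$. This cannot increase the Bayes risk, and the limiting likelihood ratios are now those of the Gaussian problem with covariance $C$. Moreover,

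$$L(\sigma_n(T),\rho)\ge\tau_nL(T,\rho_{K_n}/\tau_n).$$

The Bayes risk for estimating $T$ is the expectation, under $T_0$, of a continuous nonnegative function of the likelihood ratios, given by $\chi$. By the portmanteau theorem, its lower limit is at least $B(\Pi,C)$. □

**Proof of Lemma 4.** We may use randomized, unnormalized predictive operators. Neither averaging over the randomization nor normalizing the trace increases the risk.

*Construction.* Average $F_{I/d}$ over the first $n-m$ outcomes. Let $\alpha$ be the nearest point to this average in a finite $(\eta/3)$-net of the states. By Hoeffding's inequality, $\|\alpha-\sigma\|\le\eta$ except with probability $O(n^{-p})$ for every $p$.

Put $K=K(\alpha)$ and $F=(F_{\alpha^\delta})_K$, with $F_{\alpha^\delta}$ as in (3). From the other $m$ outcomes, form

$$X=m^{-1/2}\sum_iF(\omega_i)+W,$$

where $W$ is independent centered Gaussian noise with covariance $C'_\alpha-\operatorname{Cov}_\alpha F$. This covariance is at least $b^2$, by (5) and the inequality $P_{\alpha^\delta}\ge(1-d\delta)P_\alpha$.

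Let $A$ be the chosen Gaussian estimator evaluated at $X$. Let $A'$ minimize $L(\cdot,A+b)$ over the compact convex set

$$\mathcal K=\{T\ge0:\|T-\sqrt m\,\alpha_K\|\le\sqrt m\,\eta\}.$$

Our predictive operator is

$$\rho=\alpha_{K^\perp}\oplus m^{-1/2}(A'+b).$$

Its loss is always $O(n)$ by (2), so the event $\|\alpha-\sigma\|>\eta$ is negligible. From now on, we condition on a value of $\alpha$ with $\|\alpha-\sigma\|\le\eta$. Then $T=\sqrt m\,\sigma_K$ belongs to $\mathcal K$.

*Reduction to the block $K$.* Let $\sigma^\circ=\sigma_{K^\perp}\oplus\sigma_K$. Since $\rho$ is block diagonal,

$$L(\sigma,\rho)=L(\sigma,\sigma^\circ)+L(\sigma_{K^\perp},\alpha_{K^\perp})+m^{-1/2}L(T,A'+b).\tag{A2}$$

The second term is at most $\eta^2/\delta$ by (2).

For the first term, let $Y$ be the off-diagonal block of $\sigma$. We have $\|Y\|\le\eta$ and, for large $n$, $\sigma_{K^\perp}\ge\delta/2$. Subtract the Schur complement $\sigma_K-Y^\dagger\sigma_{K^\perp}^{-1}Y\ge0$ from the block $K$ of $\sigma$. This leaves a matrix $S\ge0$ with $q=\operatorname{Tr}S_K\le2\eta^2/\delta$. By subadditivity, $L(\sigma,\sigma^\circ)\le L(S,S^\circ)$.

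For a pure state, the relative entropy to its block diagonal part is the binary entropy of its block weights. Convexity of $L$ and concavity of $h$ therefore give

$$L(S,S^\circ)\le(\operatorname{Tr}S)\,h(q/\operatorname{Tr}S)\le q\log(e/q).$$

Thus the first two terms of (A2) are $O(n^{-1/2-\gamma}\log^5n)=O(b/\sqrt n)$.

*Effect of the projection.* As in Theorem 1 of [2], projecting onto $\mathcal K$ improves the estimator. To see this, put $A_x=(1-x)A'+xT$ for $0<x<1$. Then

$$(1-x)L(A',A+b)+xL(T,A+b)=L(A_x,A+b)+(1-x)L(A',A_x)+xL(T,A_x).$$

By the minimality of $A'$, this implies $L(T,A_x)\le L(T,A+b)$. Let $x\downarrow0$ and use (2). The function $\Phi(X)=L(T,A'+b)$ then satisfies

$$\Phi(X)\le L(T,A)+2db,\qquad\|\Phi\|_\infty=O(b^{-1}\log^4n).\tag{A3}$$

The second bound holds because both $T$ and $A'$ lie in $\mathcal K$.

*Gaussian approximation.* By (3), $\|F\|=O(1/\delta)$ and $E_{\alpha^\delta}\|F\|^2=O(1)$. Also, $|P_\sigma-P_\alpha|\le(\eta/\delta)P_{\alpha^\delta}$ as measures. Therefore

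$$E_\sigma F=\sigma_K,\qquad\operatorname{Cov}_\sigma F-\operatorname{Cov}_\alpha F=O(\eta/\delta),\qquad E_\sigma\|F\|^3=O(1/\delta).$$

The function $x\mapsto E\Phi(x+W)$ has derivatives of order $j\le3$ bounded by $O(b^{-j}\|\Phi\|_\infty)$. Following Lindeberg's method, replace the centered summands of $X$ one at a time by centered Gaussian variables with covariance $m^{-1}\operatorname{Cov}_\alpha F$. By Taylor's formula, $E\Phi(X)$ changes by

$$O(\|\Phi\|_\infty)\Big(\frac{\eta}{\delta b^2}+\frac1{\delta\sqrt n\,b^3}\Big)=O(b^2\log^4n)=O(b).$$

After the replacement, $X$ is Gaussian with mean $T$ and covariance $C'_\alpha$. Hence (A3) gives $E\Phi(X)\le r_\alpha(T)+O(b)$. Substitution in (A2) completes the proof. □

**Proof of Theorem 5.** Write $r(t,A)=E\ell(t,A(t+Z))$, with $Z$ standard normal, and $B(\Pi)=B(\Pi,1)$. By Lemma 1(3), there is an estimator $A^*$ with $r(t,A^*)\le\kappa$ for all $t$. Hence $B(\Pi)\le\kappa\,\Pi([0,\infty))$ for every finite measure $\Pi$ on $[0,\infty)$.

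*A class of estimators.* Let $\mathcal A$ consist of the positive continuous functions that equal $A_0(x)=\max(1,x)$ outside a compact set. For $A\in\mathcal A$, the bound $\ell(t,a)\le(t-a)^2/a$ and dominated convergence show that $r(\cdot,A)$ is continuous and vanishes at infinity. Moreover,

$$B(\Pi)=\inf_{A\in\mathcal A}\int r(t,A)\,\mathrm d\Pi.\tag{A4}$$

Indeed, let $A_\Pi$ be the posterior mean and take $A=\psi\cdot(A_\Pi+\beta)+(1-\psi)A_0$, where $\beta>0$ and $\psi$ is a continuous cutoff function. By convexity, the loss is at most $\ell(t,A_\Pi)+\beta+(1-\psi)\ell(t,A_0)$. Let $\psi\uparrow1$ and $\beta\downarrow0$.

*Limits of the priors.* Put $\tau_n=R_n(\mu)/\kappa$. The lower bounds in Theorems 1 and 4 are Bayes risks, so $I_n(\pi_n)/\tau_n\to\kappa$.

Fix $\beta>0$ and $A\in\mathcal A$, and put $\tau'_n=(1+\beta)\tau_n$. The proofs of the upper bounds show that the constant $C'_\alpha=m\tau_n'^2$ satisfies (5) for large $n$, if $\delta=n^{\gamma-1/2}$ and $\gamma$ is small. Apply Lemma 4 with $A$ rescaled to this variance.

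If $K(\alpha)\ne\{0\}$ and $\|\alpha-\sigma\|\le\eta$, the two Bloch directions differ by $O(\eta)$. Thus $\sigma_{K(\alpha)}=\varepsilon(\sigma)+O(\eta^2)$, where $\eta^2=o(\tau_n)$. Since $r(\cdot,A)$ is uniformly continuous, we obtain, uniformly in $\sigma$,

$$R(\sigma,\rho)\le\tau'_n\{r(\varepsilon(\sigma)/\tau'_n,A)+o(1)\}.$$

Let $\Pi$ be a limit point on $[0,\infty]$ of the distributions of $\varepsilon(\sigma)/\tau_n$. Integrate against $\pi_n$, pass to the limit, and let $\beta\downarrow0$. This gives $\kappa\le\int_{[0,\infty)}r(t,A)\,\mathrm d\Pi$. By (A4), $\Pi$ has no mass at infinity and $B(\Pi)=\kappa$. Applied to the SIC-POVM, this proves the existence in part (1). Part (2) will follow from uniqueness.

*Uniqueness.* If $B(\Pi)=\kappa$, then $A^*$ is Bayes for $\Pi$, so $A^*=A_\Pi$ almost everywhere. Let $p$ be the marginal density of $X$. The identity $A_\Pi(x)=x+p'(x)/p(x)$ shows that $A^*$ determines $p$. The density $p$ in turn determines $\Pi$. We call this prior $\Pi^*$ and take $A^*=A_{\Pi^*}$.

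*The support.* Let $\varphi$ be the standard normal density. By Jensen's inequality,

$$\tfrac12(A^*(x)-x)^2\le\log E\big[e^{(t-x)^2/2}\mid X=x\big]=\log\frac{\varphi(0)}{p(x)}=O(1+x^2).$$

Also, $A^*$ is nondecreasing, and $A^*(x)\ge\int te^{xt-t^2/2}\,\mathrm d\Pi^*$ for $x\le0$. Since $\kappa>0$, the prior is not concentrated at zero. Hence both $A^*$ and $\log A^*$ are $O(1+|x|)$. Their Gaussian convolutions are entire functions, so

$$r(t,A^*)=t\log t+\Psi(t)$$

with $\Psi$ entire.

This risk equals $\kappa$ on the support of $\Pi^*$. The support cannot accumulate in $(0,\infty)$, because $t\log t$ has no entire extension. It cannot accumulate at zero, because $r(t,A^*)-r(0,A^*)=t\log t+O(t)$. It is unbounded, since otherwise $A^*$ would be bounded and its risk would tend to infinity.

Suppose that the smallest support point $t_0$ were positive. For $t\ne a$, the loss $\ell(t,a)=\int_a^t(t-y)y^{-1}\mathrm dy$ strictly increases when both arguments are reduced by $t_0$. Translating $\Pi^*$ by $-t_0$ would then give a Bayes risk above $\kappa$. This contradiction completes parts (1) and (2).

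*The directions.* By part (2), every limit point of $\pi_n$ is concentrated on pure states. Let $s_*=\max_us(u)$, and suppose that $s(u_0)<\beta s_*$ with $\beta<1$. By upper semicontinuity, for large $n$, condition (5) permits $C'_\alpha=\beta^2s_*^2$ for $\alpha$ in a neighborhood of $\sigma_{u_0}$. Elsewhere it permits $C'_\alpha=(1+o(1))s_*^2$.

Apply Lemma 4 with the estimators of Lemma 1(3). The resulting risk is at most $(1+o(1))R_n(\mu)$ everywhere, and at most $(\beta+o(1))R_n(\mu)$ on a smaller neighborhood of $\sigma_{u_0}$. Since $I_n(\pi_n)/R_n(\mu)\to1$, the $\pi_n$-mass of that neighborhood tends to zero. This proves part (3). □

## References

1. Tanaka, F.; Komaki, F. Bayesian predictive density operators for exchangeable quantum-statistical models. *Phys. Rev. A* **2005**, *71*, 052323.
2. Koyama, T.; Matsuda, T.; Komaki, F. Minimax estimation of quantum states based on the latent information priors. *Entropy* **2017**, *19*, 618.
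3. Komaki, F. Bayesian predictive densities based on latent information priors. *J. Stat. Plan. Inference* **2011**, *141*, 3705–3715.
4. Quadeer, M.; Tomamichel, M.; Ferrie, C. Minimax quantum state estimation under Bregman divergence. *Quantum* **2019**, *3*, 126.
5. Ferrie, C.; Blume-Kohout, R. Minimax quantum tomography: Estimators and relative entropy bounds. *Phys. Rev. Lett.* **2016**, *116*, 090407. Constants are quoted from arXiv:1503.03100.
6. Braess, D.; Sauer, T. Bernstein polynomials and learning theory. *J. Approx. Theory* **2004**, *128*, 187–206.
7. Haah, J.; Harrow, A.W.; Ji, Z.; Wu, X.; Yu, N. Sample-optimal tomography of quantum states. *IEEE Trans. Inf. Theory* **2017**, *63*, 5628–5641.
8. Taherpour, A.; Taherpour, A.; Khattab, T. Global minimax readout of a qubit direction. *arXiv* **2026**, arXiv:2608.16840.
9. Acharya, A.; Guţă, M. Minimax estimation of qubit states with Bures risk. *arXiv* **2017**, arXiv:1708.04941.
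10. van der Vaart, A.W. *Asymptotic Statistics*; Cambridge University Press: Cambridge, UK, 1998.
11. Petz, D. *Quantum Information Theory and Quantum Statistics*; Springer: Berlin, Germany, 2008.
12. Smith, J.G. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Inf. Control* **1971**, *18*, 203–219.
13. Komlós, J. A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hung.* **1967**, *18*, 217–229.
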